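# Asymmetric games on random networks: a local Ising-model representation of correlated equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-action games played along the links of large random networks of bounded degree, and ask whether their correlated equilibria can be described by Ising parameters that do not depend on the particular network. For arbitrary asymmetric games we allow any fixed positive tolerance in the equilibrium conditions. For the Battle of the Sexes the equilibria are exact. First, we prove that the couplings and fields of the maximum-entropy equilibrium are determined by the local surroundings of each link, up to a small error and a small fraction of the links. The same table of values serves almost every network of a given size and composition, and no decay of correlations is assumed. Next, we show that the local statistics of every correlated equilibrium of a typical network are approximately reproduced by an Ising equilibrium with such a table. Finally, for the Battle of the Sexes we obtain the limiting entropy, couplings and fields from a variational formula on a tree. On random bipartite networks of degree $d$, with opposite preferences on the two sides and payoff ratio $s$, it gives $J=(1+s)B/d$.

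**Keywords:** asymmetric games, correlated equilibrium, Ising model, random networks.

## I. INTRODUCTION

When people gain from acting alike but disagree about what to do, the outcome depends on who is linked to whom. The Battle of the Sexes (BoS) on a network is a standard model of this situation [1,2]. Correia, Leestmaker, Stoof and Broere [3] proposed to describe its outcomes by a correlation device [4,5], written as an Ising model. They carried this out for two and three players, and found features of the equilibria that were shared by all the networks they examined. They asked whether large networks can likewise be described from small building blocks, with parameters that are independent of the network.

That an Ising description exists is not the difficulty. Kakade *et al.* [6] showed that correlated equilibria of graphical games have payoff-equivalent Markov random fields, and Ortiz *et al.* [7] studied the equilibrium of maximum entropy, which has this form. However, its parameters solve one optimization problem on the entire network, so each of them could depend on every link.

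The usual way to exclude such dependence is decay of correlations, as in the work on Nash equilibria of sparse network games in Refs. [8,9]. We cannot assume it here, because the incentives dictate the couplings, which may be strong and frustrated. Noisy update rules for the BoS have also been mapped to Ising models [10], but that mapping does not address whether the players want to follow a device.

We answer the question for random networks of bounded degree with a prescribed composition of players and links. The games have two actions and are played pairwise. Equilibrium is meant up to a fixed tolerance $\varepsilon>0$ for general games, and exactly for the BoS. In both cases the equilibrium conditions hold for every player. Our descriptions of the parameters hold up to an arbitrarily small error, outside an arbitrarily small fraction of the links.

1. The couplings and fields of the maximum-entropy equilibrium can be read from a table indexed by neighborhoods of bounded radius. One table serves almost all networks of the same size and composition (Theorem 1).
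2. Every equilibrium of a typical network has an Ising counterpart with nearly the same local statistics. Its parameters and its two-player correlations are given by such tables, and these carry over to every other typical network (Theorem 2).
3. For the BoS, the table of the maximum-entropy equilibrium can also be taken independent of the size, and it is determined by a variational problem on a tree (Theorem 3).

Convexity takes the place of correlation decay. We show that rewiring a small fraction of the links changes the equilibrium parameters only slightly on average, and that on a random network this forces them to be local. The second step uses Fourier analysis on permutations, and is related in spirit to the reduction of low-degree polynomials to trees by Montanari and Wein [11].

Theorem 3 combines Ruozzi's inequality for ferromagnets [12] with a counting argument of the kind developed in Refs. [13–15]. For ferromagnets with fields of one sign, a formula on the tree is due to Dembo and Montanari [16]. In our problem the fields can have both signs, and are themselves unknown.

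In Sec. II we introduce the networks, the games and the Ising model. Section III contains the results for general games, and Sec. IV those for the BoS. We discuss their scope in Sec. V and conclude in Sec. VI. The longer proofs are given in the appendices.

## II. ASYMMETRIC GAMES AND ISING MODEL

### A. Networks from building blocks

We regard a link as a pair of *ports*, one for each of its ends. We fix a finite *template* network without isolated players, in which each player has a *type* and each port a *color*. Players of the same type have the same number of ports of each color. The largest degree is $\Delta$.

To build a large network $G$, we take $N$ copies of the template and apply an independent uniform permutation to the link ends of each color. Thus $G$ is uniform among the pairings of ports with the original number of links between any two colors. It has $n$ players and $m$ ports, with $n\le m\le\Delta n$.

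With one color, this is the configuration model with the degrees and preferences of the template. Coloring ports by preference also fixes how often like-minded players meet. Giving each template player and port its own label produces random lifts of the template.

The phrase *with high probability* refers to $N\to\infty$. The probability that $G$ has no loops or repeated links stays bounded away from zero, so our results also hold under that condition.

For a port $e$ we write $\bar e$ for its partner, and $i$ and $j$ for the owners of $e$ and $\bar e$. The *view* $v_0(i)$ is the type of $i$, and recursively

$$
v_r(e)=\big(v_r(i),\ \mathrm{color}(e),\ \mathrm{color}(\bar e),\ v_r(j)\big),\qquad
v_{r+1}(i)=\text{the multiset of the }v_r(e),\ e\in i .
$$

A view records a neighborhood unfolded into a tree. A *table of range $r$* is a function of $v_r$, so its number of entries is bounded independently of $N$. For quantities attached to ports we put

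$$
\langle z,z'\rangle=\frac1m\sum_e z_e\cdot z'_e,\qquad \|z\|^2=\langle z,z\rangle .
$$

We say that $z$ *follows the table $F$ up to $\eta$* if $|z_e-F(v_r(e))|\le\eta$ for all but a fraction $\eta$ of the ports.

We use two standard facts about these networks [14]. For fixed $r$, the expected number of players whose $r$-neighborhood contains a cycle is $o(n)$. Also, the frequencies of the views converge in probability to those of a multitype branching tree, whose root we call $o$.

### B. Correlated equilibrium

The actions C and D are the spins $\mu_i=1$ and $\mu_i=-1$. At port $e$, player $i$ receives $u_e(\mu_i,\mu_j)\in[0,1]$, where the payoff matrix $u_e$ depends only on $v_0(e)$. No relation between $u_e$ and $u_{\bar e}$ is required. Loops carry no game, and a player with only loops has no equilibrium conditions.

In the BoS, the type of a player includes her preference $\tau_i=\pm1$. She receives $1$ for coordinating on $\tau_i$, an amount $s\in(0,1)$ for coordinating on $-\tau_i$, and $0$ otherwise. Links between equal preferences are thus Pure Coordination games, as in Ref. [3].

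A *device* $p$ is a probability distribution on the configurations $\mu$. We write $x_e(p)\in\mathbb R^4$ for the law of $(\mu_i,\mu_j)$. The slope of the payoff of player $i$ with respect to following the instruction $a$ is [5]

$$
C^i_a(p)=\sum_{e\in i}\sum_{b=\pm1}x_e(a,b)\,\big[u_e(a,b)-u_e(-a,b)\big].\tag{1}
$$

We write $C^i_a(\mu)$ for its value at the point mass on $\mu$. A device is an *$\varepsilon$-equilibrium* if all its slopes are at least $-\varepsilon$. For $\varepsilon=0$ this is a correlated equilibrium.

**Standing assumption.** *Either the game is arbitrary and $\varepsilon>0$, or the game is the BoS and $\varepsilon=0$.*

We use it through the following consequence. There is a $\delta>0$ such that every network has a device $\nu$ with

$$
C^i_a(\nu)\ge-\varepsilon+\delta\quad\text{for all }i,a.\tag{2}
$$

In the first case $\nu$ is any Nash equilibrium, and $\delta=\varepsilon$. In the second, $\nu$ tosses a fair coin between all-C and all-D, and $\delta=s/2$.

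### C. Ising model

An *Ising model on $G$* is a device of the form

$$
p(\mu)=\frac1Z\exp\Big(\sum_{\{i,j\}}J_{ij}\mu_i\mu_j+\sum_iB_i\mu_i\Big),
$$

where the first sum runs over pairs of distinct neighbors. Its parameters at port $e$ are $\theta_e=(J_{ij},B_i)$, with $J_{ii}=0$. They are uniquely determined by $p$.

Fix a table $w$ with values in $\mathbb R^4$ and a number $\gamma\ge0$. The *canonical equilibrium* $q$ is the $\varepsilon$-equilibrium that maximizes

$$
\Psi(p)=S(p)+\sum_e\Big[w_e\cdot x_e(p)-\frac\gamma2|x_e(p)|^2\Big],
$$

where $S$ is the entropy. It is unique by strict concavity. For $w=0$ and $\gamma=0$ it is the maximum-entropy equilibrium. The table $w$ can reward the payoffs of chosen classes of players, and $\gamma$ will allow us to aim at prescribed correlations.

The first lemma is the usual maximum-entropy calculation [7]. We write $\mathrm{KL}$ for relative entropy, and $K$ for constants that do not depend on $N$ or $G$.

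**Lemma 1.** *The canonical equilibrium is an Ising model on $G$ with $\sum_e|\theta_e|\le Kn$. Every $\varepsilon$-equilibrium $p$ satisfies*

$$
\Psi(q)-\Psi(p)\ \ge\ \mathrm{KL}(p\|q)+\frac\gamma2\sum_e|x_e(p)-x_e(q)|^2.\tag{3}
$$

*Proof.* By Eq. (2), some $\varepsilon$-equilibrium has full support. So does $q$, since the entropy has infinite slope at a vanishing probability. The Kuhn–Tucker conditions give multipliers $\lambda^i_a\ge0$, vanishing unless $C^i_a(q)=-\varepsilon$, such that

$$
\ln q(\mu)=\text{const}+\sum_e\big(w_e-\gamma x_e(q)\big)(\mu_i,\mu_j)+\sum_{i,a}\lambda^i_aC^i_a(\mu).
$$

This is a sum of functions of linked pairs, so $q$ is an Ising model.

Put $\mathcal L(p)=\Psi(p)+\sum\lambda^i_a(C^i_a(p)+\varepsilon)$. Substitution shows that $\mathcal L(q)-\mathcal L(p)$ equals the right side of Eq. (3) for every device $p$. Since $\mathcal L(q)=\Psi(q)$, and $\mathcal L(p)\ge\Psi(p)$ for equilibria, Eq. (3) follows. Taking $p=\nu$ gives $\delta\sum\lambda^i_a\le\Psi(q)-\Psi(\nu)\le Kn$, which bounds the parameters. ∎

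## III. NETWORK INDEPENDENCE

### A. Ising parameters

**Theorem 1.** *Fix the template, a game and tolerance satisfying the standing assumption, and $w$ and $\gamma$. For every $\eta>0$ there are a range $r$ and nonrandom tables $F_N$ of range $r$ such that, with high probability, the parameters $\theta(q)$ of the canonical equilibrium follow $F_N$ up to $\eta$. If $\gamma>0$, the same statement holds for the two-player laws $x(q)$.*

The range does not grow with $N$, and the table is chosen before the network is drawn.

To prove the theorem, consider a rule $z$ that assigns a vector $z_e(G)$ in a fixed cube to every port of every network of the ensemble.

- The rule is *symmetric* if $z_{\pi e}(\pi G)=z_e(G)$ for all relabelings $\pi$ of players and ports that preserve types, colors and ownership.
- It is *stable* if for every $\eta>0$ there is a $t>0$, independent of $N$, such that $\|z(G)-z(G')\|\le\eta$ whenever at most $tn$ ports have different partners in $G$ and $G'$.

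**Lemma 2.** *The rule $z_e=(\tanh J_{ij},\tanh B_i)$ given by the canonical equilibrium is symmetric and stable. If $\gamma>0$, so is the rule $x_e(q)$.*

**Lemma 3.** *If $z$ is symmetric and stable, then for every $\eta>0$ there are a range $r$ and nonrandom tables $F_N$ of range $r$ such that $\|z-F_N\|\le\eta$ with high probability.*

These lemmas are proved in Apps. A and B.

*Proof of Theorem 1.* By Lemma 1, there is an $M$ such that $|\theta_e|\le M$ for all but a fraction $\eta/2$ of the ports. The inverse of $\tanh$ is Lipschitz on $[-\tanh M,\tanh M]$. Apply Lemmas 2 and 3 with a sufficiently small error, clip the table to this interval, and invert $\tanh$. Markov's inequality gives the claim for $\theta$. For $x(q)$, the two lemmas and Markov's inequality apply directly. ∎

### B. Arbitrary equilibria

An equilibrium reached by the players need not maximize anything. Examples are the renormalized devices of equilibrium response strategies [3,5], and the law of the final configuration of any update strategy that always stops at a pure Nash equilibrium. The next theorem covers all of these.

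**Theorem 2.** *Fix the template, and a game and tolerance satisfying the standing assumption. For every $\eta>0$ and $r_0$ there are a range $R$ and sets $\mathcal T_N$ of networks, of probability tending to one, with the following property.*

*Let $p$ be any $\varepsilon$-equilibrium on any $G\in\mathcal T_N$. Then there are tables $F$ and $Y$ of range at most $R$ such that every $G'\in\mathcal T_N$ carries an Ising model $q'$ for which:*

1. *$q'$ is an $\varepsilon$-equilibrium;*
2. *$\theta(q')$ follows $F$ and $x(q')$ follows $Y$, both up to $\eta$;*
3. *$|\langle f,x(q')\rangle_{G'}-\langle f,x(p)\rangle_G|\le\eta$ for every table $f$ of range $r_0$ with $|f_e|\le1$.*

The last property preserves, to the stated accuracy, the action frequencies and the payoffs of every class of players defined by views of range $r_0$.

*Proof.* Let $0<\zeta<1$, and put $\gamma=\zeta^{-2}$ and $k_*=\lceil\zeta^{-2}\rceil$. We construct ranges $r_0<r_1<\dots<r_{k_*}=R$.

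Given $r_k$, let $\mathcal Y_k$ be the finite set of tables of range $r_k$ with values in a fixed $\zeta$-net of the two-player laws. For $Y\in\mathcal Y_k$, let $q_Y$ be the canonical equilibrium with $w=\gamma Y$. Among $\varepsilon$-equilibria it maximizes

$$
S-\frac{\gamma m}{2}\|x-Y\|^2 .
$$

By Theorem 1 there is an $r_{k+1}>r_k$ such that, for every $Y\in\mathcal Y_k$ and with high probability, $\theta(q_Y)$ follows a table $F_Y$ up to $\eta$, and $\|x(q_Y)-X_Y\|\le\zeta$ for a table $X_Y$ of two-player laws. Both tables have range $r_{k+1}$.

Let $\mathcal T_N$ consist of the networks on which all these finitely many statements hold, and on which the frequencies of the port views $v_R$ are within $\zeta$ of their limit in total variation.

Now take $G$ and $p$. Let $\Pi_k$ average over the ports of $G$ with equal $v_{r_k}$. These are nested orthogonal projections and $\|x(p)\|\le1$. As in the proof of the regularity lemma, some $k<k_*$ therefore satisfies $\|(\Pi_{k+1}-\Pi_k)x(p)\|\le\zeta$. Choose $Y\in\mathcal Y_k$ with $\|Y-\Pi_kx(p)\|\le\zeta$. Then

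$$
\|\Pi_{k+1}(Y-x(p))\|\le2\zeta.\tag{4}
$$

Put $h=x(q_Y)-Y$. The segment from $q_Y$ to $p$ consists of $\varepsilon$-equilibria. Optimality of $q_Y$ and concavity of $S$ give

$$
\gamma m\,\langle h,\,x(q_Y)-x(p)\rangle\le S(q_Y)-S(p)\le n\ln2 .
$$

Hence $\|h\|^2\le\zeta^2+|\langle h,Y-x(p)\rangle|$. The vector $h$ is within $\zeta$ of $X_Y-Y$, which is fixed by $\Pi_{k+1}$. Any two laws are at distance at most $\sqrt2$, so Eq. (4) yields

$$
\|h\|^2\le\zeta^2+3\sqrt2\,\zeta .
$$

It follows that $\|X_Y-Y\|^2=O(\zeta)$ on $G$. This quantity depends only on the frequencies of views, so it is $O(\zeta)$ on every $G'\in\mathcal T_N$.

Let $q'$ be the equilibrium $q_Y$ of $G'$, and let $F=F_Y$. Then $\|x(q')-Y\|=O(\sqrt\zeta)$. Finally,

$$
\langle f,x(p)\rangle_G=\langle f,\Pi_kx(p)\rangle_G=\langle f,Y\rangle_{G'}+O(\zeta)=\langle f,x(q')\rangle_{G'}+O(\sqrt\zeta).
$$

The implied constants are absolute, so a small enough $\zeta$ proves the theorem. ∎

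As an example, take a random regular network with one type and one color. All views then coincide. The average payoff of any equilibrium, including the best one, is thus approximately attained by an Ising equilibrium with nearly uniform $J$ and $B$, in which almost all players earn nearly the same. The network need not have any symmetry for this to hold.

## IV. BATTLE OF THE SEXES

### A. Variational formula

In this section $q$ is the exact maximum-entropy correlated equilibrium of the BoS. For multipliers $\lambda^i_a\ge0$, define

$$
q_\lambda(\mu)=\frac1{Z(\lambda)}\exp\sum_{i,a}\lambda^i_aC^i_a(\mu),\qquad \lambda_i^\pm=\lambda^i_C\pm\lambda^i_D .
$$

A port of player $i$ that is not part of a loop contributes

$$
\tfrac14(\lambda_i^-+\lambda_i^+\mu_i)\big[(1-s)\tau_i+(1+s)\mu_j\big]
$$

to the exponent. Away from loops and repeated links, the Ising parameters are therefore

$$
J_{ij}=\frac{1+s}{4}(\lambda_i^++\lambda_j^+),\qquad
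B_i=\frac{1-s}{4}\,\tau_id_i\lambda_i^++\frac{1+s}{4}\sum_{j\sim i}\lambda_j^-,\tag{5}
$$

where $d_i$ is the degree of $i$. The proof of Lemma 1 shows that $q$ has this form. In particular, it is ferromagnetic on every network.

We now determine the multipliers. A *multiplier table* gives $\lambda^i_C,\lambda^i_D\ge0$ as functions of a view of $i$. A *trial table* $x$ of range $r$ gives a spin law $x_i$ as a function of $v_r(i)$, and a two-spin law $x_e$ as a function of $v_r(e)$. We require that $x_e$ has marginals $x_i$ and $x_j$, and that $x_{\bar e}$ is its transpose. Slopes of trial tables are defined by Eq. (1).

Let $I$ denote mutual information, and let $\mathbb E$ be the expectation on the limiting tree. We define the Bethe functional

$$
\mathcal B(\lambda,x)=\mathbb E\Big[S(x_o)-\frac12\sum_{e\in o}I(x_e)+\sum_a\lambda^o_aC^o_a(x)\Big],
$$

and put

$$
\phi(\lambda)=\sup_x\mathcal B(\lambda,x),\qquad \phi_*=\inf_\lambda\phi(\lambda).\tag{6}
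$$

Both extrema run over tables of all finite ranges.

**Theorem 3.** *For the BoS with $0<s<1$ and any template, $S(q)/n\to\phi_*$ in probability. Moreover, for every $\eta>0$ there is a $\zeta>0$ with the following property. If a multiplier table satisfies $\phi(\lambda)\le\phi_*+\zeta$, then with high probability $\theta(q)$ follows the table given by Eq. (5) up to $\eta$.*

The proof is in App. C. Neither the size nor the wiring of the network appears in Eq. (6).

Evaluating $\mathcal B$ on the two consensus tables gives

$$
\phi(\lambda)\ge s\,\mathbb E\lambda^o_a\quad\text{for both }a,\qquad\text{while}\qquad\phi_*\le\phi(0)=\ln2.\tag{7}
$$

For random lifts, the view of a player is determined by her place in the template. Equation (6) is then a finite problem on the template itself, and its infimum is attained by Eq. (7). In this case a calculation on the building block determines the large-network equilibrium.

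### B. Integrated networks

Let the template be two players of opposite preference joined by $d$ links, with ports colored by preference. Then $G$ is a random bipartite network of degree $d$ on which every link is a BoS game. This extends the integrated ring of Ref. [3].

A trial table is now a single law $x$, in which we list the player who prefers C first. Its marginals are $x_1$ and $x_2$. Put

$$
S_B(x)=\tfrac12\big[S(x_1)+S(x_2)\big]-\tfrac d2I(x),
$$

$$
c_1(x)=s(x_{CC}+x_{DD})-2x_{DC},\qquad c_2(x)=x_{CC}+x_{DD}-2s\,x_{CD}.
$$

**Corollary.** *Let $\lambda$ minimize $\max_x[S_B(x)+\frac d2\lambda c_1(x)]$ over $\lambda\ge0$. Then $\lambda>0$. For every $\eta>0$, with high probability the maximum-entropy equilibrium of the integrated network follows $J_{ij}=J$, $B_i=\tau_iB$ up to $\eta$, where*

$$
B=\frac{d\lambda}2,\qquad J=\frac{1+s}{d}\,B .
$$

*Proof.* The function $\phi$ is convex, and invariant under exchanging both the players and the actions. It therefore has a minimizer with a common multiplier $\lambda$ for the disliked instruction and $\lambda'$ for the preferred one. For such multipliers,

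$$
\phi=\max_x\Big[S_B(x)+\tfrac d2\big(\lambda c_1(x)+\lambda'c_2(x)\big)\Big].
$$

By the optimality conditions for $(\lambda,\lambda')$, there is a mixture of maximizing laws whose mean $\bar x$ satisfies $c_1,c_2\ge0$ and $\lambda c_1=\lambda'c_2=0$. Its average $S_B$ is $\phi_*$, and no mixture with $c_1,c_2\ge0$ has a larger average.

Only the uniform law has $S_B=\ln2$, and it has $c_1<0<c_2$. Hence $\phi_*<\ln2$. Also $c_1(\bar x)=0$, since otherwise adding a little of the uniform law would improve the mixture.

Suppose that $\lambda'>0$. Then $c_2(\bar x)=0$ as well. Solving the two equations shows that the average probability of playing one's preference is $1/(1+s)$. By concavity of entropy, $\phi_*$ is then at most the value of $S_B$ at the mixed Nash law, where $c_1=c_2=0$. That law is thus a maximizer.

Now move an equal small weight from each of CD and DC to CC and DD. This preserves the marginals and changes $I$ only to second order, but it increases $c_1$ and $c_2$ to first order. This contradicts maximality, so $\lambda'=0$.

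The one-variable minimum in the statement therefore equals $\phi_*$. Its minimizers are positive because $\phi_*<\ln2$. Theorem 3 and Eq. (5) complete the proof. ∎

The ratio of coupling to field thus depends only on the payoffs and the degree.

## V. DISCUSSION

In Ref. [3], players with the same preference were assigned the same parameters as a simplification. Theorem 2 shows which version of that simplification is justified on large random networks: parameters may be taken approximately equal when the *neighborhoods* agree, at an arbitrarily small cost in the attainable local statistics.

Some networks must be excluded from Theorem 2. Consider the ensemble of regular networks of degree $d\ge3$, with players who earn $1$ per link for choosing different actions. On its bipartite members an equilibrium pays $1$ on every link. On typical members a positive fraction of the links fails in every configuration. Yet all these networks have the same views.

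The small errors in our statements also matter. We prove that an Ising equilibrium lies close to a local table. We do not prove that the Ising model with exactly the tabulated parameters is an equilibrium, since small corrections can change the weights of coexisting phases.

For general games, our proof gives no practical bound on the range and no efficient way to find the table, and it allows the table to depend on $N$. We have removed the dependence on $N$ only for the maximum-entropy equilibrium of the BoS. Networks with unbounded degrees or many short cycles are not covered.

## VI. CONCLUSION

On random networks of bounded degree, the approximate correlated equilibria of pairwise two-action games can be represented, at the level of local statistics, by Ising equilibria whose parameters are approximately local and independent of the particular network. This holds without any assumption on the strength of the correlations. For the Battle of the Sexes the representation preserves exact equilibrium, and the parameters of the maximum-entropy equilibrium follow from Eqs. (5) and (6).

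## APPENDIX A: STABILITY OF THE EQUILIBRIUM

### 1. Repairing a device

For a set $U$ of players, let $U_L$ be the set of players within distance $L$ of it. Then $|U_L|\le(\Delta+1)^L|U|$.

**Lemma 4.** *Let $L$ be a positive integer with $\alpha=(2\Delta+1)/(\delta L)\le1$. Suppose that all slopes of $p$ outside $U$ are at least $-\varepsilon-1/L$. Then there is an $\varepsilon$-equilibrium $\tilde p$ with*

$$
S(\tilde p)\ge S(p)-\alpha n-|U_L|,
$$

*whose marginal outside $U_L$ is within $\alpha$ of that of $p$ in total variation.*

*Proof.* Draw $\rho$ uniformly from $\{1,\dots,L\}$. Use a sample of $\nu$ on $U_\rho$ and an independent sample of $p$ elsewhere. Call the resulting device $p_1$.

Consider a player at distance $\ell$ from $U$.

- If $\rho\ge\ell+1$, she and her neighbors all use $\nu$.
- If $\rho\le\ell-2$, they all use $p$, and she is outside $U$.
- The remaining cases have probability at most $2/L$, and any slope is at least $-\Delta$.

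All slopes of $p_1$ are therefore at least $-\varepsilon-(2\Delta+1)/L$. By Eq. (2), $\tilde p=(1-\alpha)p_1+\alpha\nu$ is an $\varepsilon$-equilibrium.

The devices $p_1$ and $p$ have the same marginal outside $U_L$. This proves the claim about marginals, and gives $S(p_1)\ge S(p)-|U_L|\ln2$. Concavity gives $S(\tilde p)\ge(1-\alpha)S(p_1)$, and the entropy bound follows. ∎

### 2. Recovering the parameters

The *star* of $i$ consists of $i$ and her set of neighbors $\partial i$.

**Lemma 5.** *For all $K,\eta>0$ there is a $\zeta>0$ with the following property. Let $q$ and $q'$ be Ising models on $G$ and $G'$, each with $\sum_e|\theta_e|\le Kn$, and let $p$ be a device with $\mathrm{KL}(p\|q)\le\zeta n$. Suppose that all but $\zeta n$ players have the same links in both networks, and have star marginals under $p$ and $q'$ within $\zeta$ in total variation. Then $|\theta_e(q)-\theta_e(q')|\le\eta$ for all but a fraction $\eta$ of the ports.*

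*Proof.* Using neighbors in $G$, put

$$
\kappa_i=\mathbb E_p\,\mathrm{KL}\big(p(\mu_i|\mu_{\partial i})\,\|\,q(\mu_i|\mu_{\partial i})\big).
$$

Under $q$, the spins of an independent set $A$ are conditionally independent given the other spins. The chain rule and subadditivity of conditional entropy give

$$
\mathrm{KL}(p\|q)\ge-\sum_{i\in A}\mathbb E_p\ln q(\mu_i|\mu_{\partial i})-S_p(\mu_A|\mu_{A^c})\ge\sum_{i\in A}\kappa_i .
$$

The players split into $\Delta+1$ independent sets. Hence $\kappa_i\le\sqrt\zeta$ for all but $(\Delta+1)\sqrt\zeta\,n$ players.

Choose $M$, depending only on $K$, $\eta$ and $\Delta$, so that all but a fraction $\eta/2$ of the ports belong to players whose stars meet only parameters of size at most $M$, in both models. Take such a player $i$ who also satisfies the hypothesis on stars and has $\kappa_i\le\sqrt\zeta$. For small $\zeta$, these two further requirements exclude at most another fraction $\eta/2$ of the ports.

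Every configuration of her star has $q'$-probability at least $(1+e^{2(\Delta+1)M})^{-\Delta-1}$. As $\zeta\to0$, the conditional law $p(\mu_i|\mu_{\partial i})$ therefore approaches $q'(\mu_i|\mu_{\partial i})$ for every $\mu_{\partial i}$. By Pinsker's inequality it also approaches $q(\mu_i|\mu_{\partial i})$. The rates depend only on $M$ and $\Delta$.

In each Ising model, half the conditional log-odds equals $B_i+\sum_jJ_{ij}\mu_j$, and is bounded by $(\Delta+1)M$. These two affine functions thus become uniformly close, and so do their coefficients. ∎

### 3. Proof of Lemma 2

Symmetry follows from uniqueness of the canonical equilibrium.

Let $G$ and $G'$ differ at no more than $tn$ ports, let $U$ be the set of owners of these ports, and let $q$ and $q'$ be the canonical equilibria. Players outside $U$ have the same equilibrium conditions in both networks. We can therefore apply Lemma 4 to $q'$ on $G$, obtaining an $\varepsilon$-equilibrium $\tilde p$ on $G$.

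Outside $U_{L+1}$, the star marginals of $\tilde p$ are within $\alpha$ of those of $q'$. The weights $w_e$ differ between the networks at $O(tn)$ ports. Hence

$$
\Psi_G(\tilde p)\ge\Psi_{G'}(q')-\xi n,\qquad \xi=K\big[\alpha+t(\Delta+1)^{L+1}\big].
$$

Exchanging the networks gives $\Psi_{G'}(q')\ge\Psi_G(q)-\xi n$. Equation (3) now yields

$$
\mathrm{KL}(\tilde p\|q)+\frac\gamma2\sum_e|x_e(\tilde p)-x_e(q)|^2\le2\xi n .
$$

Choosing first $L$ large and then $t$ small makes $\xi$ arbitrarily small, uniformly in $N$. Lemmas 1 and 5 give stability of $(\tanh J_{ij},\tanh B_i)$. If $\gamma>0$, the second term and the closeness of $x(\tilde p)$ to $x(q')$ give stability of $x(q)$. ∎

## APPENDIX B: FROM STABILITY TO LOCALITY

We use three known facts about the permutations of $b$ points.

**(a)** The indicators of the events $\{g(a_1)=b_1,\dots,g(a_k)=b_k\}$ span the sum of the isotypic components whose partition $\rho$ has $\rho_1\ge b-k$ (Ref. [17], Theorem 7).

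**(b)** Let $T$ average a function over transpositions of two independent uniform points. On the component $\rho$ it acts as the scalar

$$
\frac1b+\frac1{b^2}\sum_j\rho_j(\rho_j-2j+1),
$$

which is at most $\rho_1/b$ [18].

**(c)** Consider a function of independent uniform permutations of $m$ points in total, which changes by at most $1$ under a transposition. It deviates from its mean by more than $u$ with probability at most $2e^{-cu^2/m}$, for an absolute $c>0$. This is Maurey's martingale inequality [19], whose proof applies equally to several permutations.

We now prove Lemma 3. Let $\Gamma$ be the product of the permutation groups of the $Q$ colors. We regard $z$ as a function of the uniform element $g\in\Gamma$ that produces $G$, and $\mathbb E$ denotes the expectation over $g$. Fix $\eta$, let $t$ be given by stability, and take $N$ large.

### 1. Reduction to low degree

Put $k=\lceil8\Delta/t\rceil$. For a color $c$, let $P_c$ be the orthogonal projection onto the space in (a), and let $T_c$ be the operator in (b), both acting on that color.

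Choose an odd integer $\ell$ between $tn/8$ and $tn/4$. A transposition changes the partners of at most four ports, so $\ell$ transpositions change $z$ by at most $\eta$ in norm. On the kernel of $P_c$, the eigenvalues of $T_c^\ell$ are at most $e^{-k\ell/m}\le e^{-1}$. Therefore

$$
\eta^2\ge2\,\mathbb E\langle z,(1-T_c^\ell)z\rangle\ge\mathbb E\|z-P_cz\|^2 .
$$

The projections commute, so $P=\prod_cP_c$ satisfies

$$
\mathbb E\|z-Pz\|^2\le Q\eta^2.\tag{B1}
$$

Since $P$ commutes with left and right translations, $Pz$ is again a symmetric function of the network alone.

### 2. Counting patterns

Put $r=Qk$. By (a), $(Pz)_e$ is a linear combination of indicators of events that prescribe at most $r$ values $g(a_l)=b_l$. We may replace each indicator by its conditional expectation given $G$.

That expectation depends only on the partners of the ports $b_l$. Indeed, if two networks agree on those partners, some element of $\Gamma$ that fixes every $b_l$ maps one to the other. Hence $(Pz)_e$ is a linear combination of indicators that $G$ contains a specified set of at most $r$ links.

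Averaging the coefficients over relabelings, we obtain

$$
(Pz)_e(G)=\sum_H a_H\,\mathrm{emb}(H;G,e).
$$

Here $H$ runs over patterns of typed players and colored ports, with one marked port and at most $r$ links. The number $\mathrm{emb}(H;G,e)$ counts the injective embeddings of $H$ in $G$ that send the marked port to $e$.

We claim that, for fixed $G$, this number depends only on the isomorphism class of the $r$-neighborhood of $e$. This is clear if $H$ is connected. Otherwise, write $H=H_0\sqcup H_1$, where $H_0$ is the marked component. Sorting pairs of embeddings by their overlap gives

$$
\mathrm{emb}(H_0;G,e)\,\mathrm{emb}(H_1;G)=\mathrm{emb}(H;G,e)+\sum_{H'}\mathrm{emb}(H';G,e),
$$

where the $H'$ arise by gluing part of $H_1$ to $H_0$. They have fewer players than $H$, and at most $r$ links. The factor $\mathrm{emb}(H_1;G)$ does not depend on $e$, so the claim follows by induction on the number of players.

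When the neighborhood is a tree, it is determined by $v_r(e)$. Thus, outside an expected $o(n)$ ports, $Pz$ agrees with a table that may depend on $G$. Clipping that table to the cube containing $z$ can only reduce its distance from $z$.

Let $\Pi z$ be the average of $z$ over ports with equal $v_r$. It is the best approximation of $z$ by such a table, so Eq. (B1) gives

$$
\mathbb E\|z-\Pi z\|^2\le Q\eta^2+o(1).
$$

### 3. Removing the dependence on the network

Call a real function of $G$ stable if it satisfies the same continuity condition as $z$. Such a function differs from its median by $o(1)$ in probability. To see this, apply (c) to the distance, in transpositions, from the set where the function is at most its median, and from the set where it is at least its median. Both distances are $o(n)$ in probability.

For each view $v$, the components of $m^{-1}\sum_{e:\,v_r(e)=v}z_e$ are stable, since rewiring $tn$ ports changes $O(tn)$ views. The frequencies of the views converge as well. Consequently $\|\Pi z-F_N\|\to0$ in probability for bounded nonrandom tables $F_N$, and

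$$
\mathbb E\|z-F_N\|^2\le Q\eta^2+o(1).
$$

The function $\|z-F_N\|$ is itself stable, so it is at most $2\sqrt Q\,\eta$ with high probability. Since $\eta$ was arbitrary, Lemma 3 follows. ∎

## APPENDIX C: PROOF OF THE VARIATIONAL FORMULA

Write $\mathcal B_G$ for the Bethe functional with $\mathbb E$ replaced by the average over the players of $G$. Then $\mathcal B_G\to\mathcal B$ in probability, uniformly over tables of bounded range with bounded multipliers. Loops and repeated links contribute only $o(n)$ to the estimates below.

### 1. Upper bound

We first show that, for every multiplier table $\lambda$ and every $\eta>0$, with high probability

$$
\ln Z(\lambda)\le n\big[\phi(\lambda)+\eta\big].\tag{C1}
$$

Let $r_0$ be the range of $\lambda$, fix a large $R$, and take $r_0\le r<R$. Condition on the views $v_r(e)$ of all ports, which also determine all views $v_{r+1}(i)$. The network is then uniform among the pairings that join each port to one with the reversed view. Indeed, every such pairing belongs to the ensemble and, by induction on the range, reproduces the given views.

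For a configuration $\mu$, let $y^{(r)}_i$ be the empirical spin law among the players with the same $v_r$ as $i$. Let $y_e$ be the empirical two-spin law among the ports with the same $v_r$ as $e$. We group configurations into classes by the values of $y^{(r+1)}_i$ and $y_e$. There are $n^{O(1)}$ classes.

At most $\exp\sum_iS(y_i^{(r+1)})$ configurations have given spin laws. For each of them, Stirling's formula bounds the probability that the pairing produces given two-spin laws by

$$
n^{O(1)}\exp\Big[-\frac12\sum_eI(y_e)\Big].
$$

By Markov's inequality and a union bound, with high probability every class, for every $r$ under consideration, contains at most

$$
\exp\Big[\sum_iS(y^{(r)}_i)-\frac12\sum_eI(y_e)+o(n)\Big]\tag{C2}
$$

configurations. Here concavity of $S$ allowed us to replace $y^{(r+1)}$ by $y^{(r)}$.

The laws $y_e$ need not have marginals $y^{(r)}_i$ and $y^{(r)}_j$, and we now correct for this. The $y^{(r)}$ are nested conditional averages, so their increments are orthogonal. Every configuration therefore has some $r$ with $r_0\le r<R$ for which

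$$
\frac1n\sum_i|y_i^{(r+1)}-y_i^{(r)}|^2\le\frac1{R-r_0}.
$$

We count the configuration at such an $r$.

The number of ports of $i$ with a given view $v_r$ is determined by $v_{r+1}(i)$. The first marginal of $y_e$ is therefore the average of $y^{(r+1)}_i$ over the ports with that view. On average over the ports, it differs from $y^{(r)}_i$ by $O((R-r_0)^{-1/2})$.

Modify each coordinate of $y_e$ by an optimal coupling to the desired marginal. This produces a trial table $x$ of range $r$, with $x_i=y_i^{(r)}$, whose two-spin laws differ from the $y_e$ by $O((R-r_0)^{-1/2})$ on average. On views absent from $G$, we complete it using product laws.

The exponent $\sum\lambda^i_aC^i_a(\mu)$ is constant on each class and linear in the $y_e$, and $I$ is uniformly continuous. For large $R$, Eq. (C2) thus bounds the contribution of each counted class to $Z(\lambda)$ by $\exp\{n[\mathcal B_G(\lambda,x)+\eta/2]\}$. Summing over the classes proves Eq. (C1).

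Since the slopes of $q$ are nonnegative,

$$
0\le\mathrm{KL}(q\|q_\lambda)=\ln Z(\lambda)-\sum_{i,a}\lambda^i_aC^i_a(q)-S(q)\le\ln Z(\lambda)-S(q).\tag{C3}
$$

Hence, for every $\eta>0$, we have $S(q)/n\le\phi_*+\eta$ with high probability.

### 2. Lower bound

We first restrict to bounded multipliers. For $M>0$, the minimax theorem gives

$$
V_M:=\max_p\Big[S(p)-M\sum_{i,a}\max\{0,-C^i_a(p)\}\Big]=\min_{0\le\lambda\le M}\ln Z(\lambda).
$$

In this minimum each player has her own multipliers.

Comparison with $\nu$ shows that $V_M\ge0$. For a maximizing $p$, at most $Ln/M$ players therefore have a slope below $-1/L$. Apply Lemma 4, with first $L$ and then $M$ large. For any given $\eta>0$ we obtain, on every network,

$$
S(q)\ge S(p)-\eta n\ge V_M-\eta n.\tag{C4}
$$

Ruozzi's theorem (Ref. [12], Corollary 4.2) applies to an Ising model with nonnegative couplings and arbitrary fields. It states that, for every consistent family of spin laws and link laws, $\ln Z$ is at least the expected exponent plus $\sum_iS(x_i)-\sum_{\text{links}}I(x_e)$.

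The couplings in Eq. (5) are nonnegative. For the minimizer $\lambda$ defining $V_M$ and every trial table $x$, we thus have

$$
V_M/n\ge\mathcal B_G(\lambda,x)-o(1).
$$

If $x$ has range $r$, its slopes depend only on $v_{r+1}(i)$. We may then replace $\lambda$ by its average over these views, which is a table with values in $[0,M]$. Consequently, with high probability $V_M/n\ge a_r-o(1)$, where

$$
a_r=\min_{\lambda\in\Lambda_M}\phi_r(\lambda),\qquad \phi_r(\lambda)=\max_{x\text{ of range }r}\mathcal B(\lambda,x).
$$

Here $\Lambda_M$ is the set of all measurable functions of the sequence of views of the root, with values in $[0,M]^2$.

The set $\Lambda_M$ is weakly compact in $L^2$. The functions $\phi_r$ are weakly lower semicontinuous and increase with $r$. With $a_\infty=\sup_ra_r$, the sets $\{\phi_r\le a_\infty\}$ are therefore nonempty, nested and weakly compact. They have a common point $\lambda^\infty$, which satisfies $\sup_x\mathcal B(\lambda^\infty,x)\le a_\infty$.

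The conditional expectations of $\lambda^\infty$ given $v_k(o)$ are multiplier tables, and they converge to $\lambda^\infty$ in $L^1$. Slopes are bounded by $\Delta$, so $\mathcal B$ is continuous in this norm, uniformly in $x$. It follows that $\phi_*\le a_\infty$.

Together with Eq. (C4), this gives $S(q)/n\ge\phi_*-2\eta$ with high probability. The convergence of the entropy is proved.

### 3. Ising parameters

Let $\phi(\lambda)\le\phi_*+\zeta$, with $\zeta\le1$. By Eqs. (5) and (7), with high probability $\sum_e|\theta_e(q_\lambda)|\le Kn$, where $K$ depends only on $s$ and $\Delta$. Lemma 1 gives the same kind of bound for $q$.

Equations (C1) and (C3) and the convergence of the entropy give $\mathrm{KL}(q\|q_\lambda)\le2\zeta n$ with high probability. Apply Lemma 5 on the single network $G$, with $q_\lambda$ as the first Ising model, and with $q$ as both the device and the second Ising model. For small $\zeta$, the parameters of $q$ follow Eq. (5) up to $\eta$. This completes the proof of Theorem 3. ∎
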